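# Finite-sample bounds for system identification under finite-state feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the log-determinant confidence radius for regularized least squares can be reduced when the feedback has finite memory. We consider $n$ parameters, any number of outputs, conditionally subgaussian noise, and regressors generated by a time-varying controller with $N$ states. Let $L$ denote the log-determinant. For fixed $n,N\ge2$, a fixed failure probability and unit noise level, the optimal squared radius at a fixed time lies between $2(n-1)(N-1)\log L$ and $2((n-1)N+1)\log L$, to leading order as $L\to\infty$. It is therefore linear in the number of states and exponential in the number of bits. An upper bound of the same order holds uniformly in time. Neither upper bound requires mixing, excitation or bounded regressors. Conversely, when $L/n$ is large, $O(L/n)$ states suffice to make the squared error exceed any fixed fraction of $L$. The lower bounds concern least squares with Gaussian noise and geometrically growing regressors.

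**Index Terms:** Closed-loop identification, self-normalized martingales, finite-state controllers, lower bounds.

## I. Introduction

When data are collected in closed loop, the regressors depend on earlier noise. Confidence ellipsoids for least squares are then usually obtained from self-normalized martingale bounds [2]–[4]. Simpson, Baumgärtner, Köhler and Diehl [1] recently developed such bounds for multi-output system identification. Their squared radius grows like the log-determinant $L$ of the normalized information matrix. They interpret this growth as the cost of a uniform-in-time guarantee, and they remove it at a fixed time under an excitation condition. In their first example, a static map is driven by an integrator with a time-varying reference. All dependence between regressors and noise thus passes through the memory of a simple controller.

For unrestricted feedback, a logarithmic term cannot be avoided. This goes back to an example of Lai and Wei [5], and further lower bounds appear in [6]–[8]. These constructions place no limit on the memory of the feedback. Known improvements rely on conditions of a different kind: a bounded condition number [9], excitation [10], mixing and moment conditions [11], or smoothly distributed regressors [8].

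We ask whether a small memory alone permits a smaller radius. A time-varying controller can use new regressors at every step, need not mix, and can produce an arbitrarily ill-conditioned information matrix. It can also store information in the times at which it acts. The answer is consequently not a matter of counting bits.

**Contribution.** For regressors generated by a controller with $N$ states, we replace $L$ by a quantity of order $nN\log(nNL)$, uniformly in time, at a fixed failure probability. At a fixed time, we determine the leading constant up to a change of $N$ by one: each additional state costs $2(n-1)\log L$. We also show that $\log_2 L+O(1)$ bits of memory bring the least-squares error within any fixed relative tolerance of the radius in [1], for $n\ge2$ and large $L/n$. The upper bounds do not cover regressors that contain a real-valued plant state driven by the noise.

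**Outline.** Section II describes the model and the assumptions. Section III states the main results and proves the upper bounds. Section IV discusses their scope and earlier work. Section V constructs the controllers for the lower bounds, and Section VI concludes.

**Notation.** We write $|A|$ for the determinant of a matrix $A$, and $\|x\|_A^2=x^\top Ax$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. Logarithms are natural unless a base is given, and time intervals consist of integers.

## II. The setup

### A. The linear regression model

As in [1], we consider

$$y_{t+1}=M_t\theta^\star+w_t,\qquad t=0,\dots,T-1,$$

with $\theta^\star\in\mathbb R^n$ and $M_t\in\mathbb R^{m\times n}$. Given $\mu\in\mathbb R^n$, $P\succ0$ and $W\succ0$, the estimate $\hat\theta_t$ minimizes $\|\theta-\mu\|_P^2+\sum_{k<t}\|y_{k+1}-M_k\theta\|_W^2$. With

$$V_t=\sum_{k<t}M_k^\top WM_k,\qquad s_t=\sum_{k<t}M_k^\top Ww_k,$$

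its error is $\hat\theta_t-\theta^\star=(P+V_t)^{-1}(P(\mu-\theta^\star)+s_t)$.

### B. Assumptions

Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_0$ is trivial, $M_t$ is $\mathcal F_t$-measurable and $w_t$ is $\mathcal F_{t+1}$-measurable.

**Assumption 1 (Subgaussian noise).** There is a constant $c_w>0$ such that, for all $t$ and $x\in\mathbb R^m$,

$$\mathbb E[e^{x^\top w_t}\mid\mathcal F_t]\le\exp\big(c_w^2\|x\|_{W^{-1}}^2/2\big).$$

We call an adapted process *Markov* if the law of its next value, given $\mathcal F_t$, depends only on $t$ and on its current value.

**Assumption 2 (Finite memory).** There are a Markov process $\xi_0,\dots,\xi_T$ with values in $\{1,\dots,N\}$ and deterministic maps $F_t$ such that $M_t=F_t(\xi_t)$.

The main example has independent noise vectors and a controller

$$M_t=F_t(\xi_t),\qquad \xi_{t+1}=G_t(\xi_t,y_{t+1}).\tag{1}$$

The maps $F_t$ and $G_t$ are arbitrary and need not be known. Random reference signals that are independent of the noise are covered by conditioning on them.

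### C. Finite-sample bounds

Define

$$Q_t=c_w^{-2}\|s_t\|^2_{(P+V_t)^{-1}},\qquad L_t=\log|I+P^{-1}V_t|.$$

If $\|\theta^\star-\mu\|_P\le c_\theta$, then

$$\|\hat\theta_t-\theta^\star\|_{P+V_t}\le c_\theta+c_w\sqrt{Q_t},\tag{2}$$

with equality when $c_\theta=0$. It therefore suffices to study $Q_t$.

We use two known facts. First, under Assumption 1 and for any deterministic $\bar P\succ0$, the process

$$q_t=|I+\bar P^{-1}V_t|^{-1/2}\exp\Big(\tfrac1{2c_w^2}\|s_t\|^2_{(\bar P+V_t)^{-1}}\Big)\tag{3}$$

is a supermartingale with $q_0=1$ [1, proof of Theorem 1]. Second, a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$ (Ville's inequality). Together they give, with probability at least $1-\delta$,

$$Q_t\le L_t+2\log(1/\delta)\qquad\text{for all }t\le T.\tag{4}$$

## III. Main results

**Theorem 1 (Upper bounds).** Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and set $\Lambda_t=L_t+8n$. For a universal constant $C$, each of the following holds with probability at least $1-\delta$.

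(a) At the final time,

$$Q_T\le2\big((n-1)N+1\big)\log\Lambda_T+CnN\log\frac{nN\log\Lambda_T}{\delta}.$$

(b) For all $t\le T$ simultaneously,

$$Q_t\le CnN\log\frac{N\Lambda_t}{\delta}.$$

The horizon and the number of outputs enter only through $L_t$.

**Theorem 2 (Lower bounds).** For all $\varepsilon,\delta\in(0,1)$ there is a constant $C'$ with the following property. Let $n,N\ge2$, $m=1$, $W=c_w=1$, $P=I$ and $\theta^\star=\mu=0$, and let the noise be i.i.d. standard Gaussian. In each case below, there are a horizon $T$ and a controller (1) with at most $N$ states such that $L_T\le L$ always, and the stated inequality holds with probability at least $1-\delta$.

(a) If $L\ge C'nN$:

$$Q_T\ge2(1-\varepsilon)(n-1)(N-1)\log\frac{L}{nN}.$$

(b) If $L\ge C'n$ and $N\ge C'L/n$:

$$Q_T\ge(1-\varepsilon)L.$$

Theorem 2 is proved in Section V.

### A. Proof of Theorem 1

After linear changes of the parameter and output coordinates, we may take $P=I$, $W=I$ and $c_w=1$. Put $H_t=I+V_t$.

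If $H_t$ were known in advance, choosing $\bar P$ close to $H_t$ in (3) would remove the log-determinant. We show that $H_t$ is approximately determined by $n-1$ time–state pairs and one scale, and we condition on these pairs. This conditioning biases the noise, and the time of a single pair can carry $\log T$ nats. However, all but about $N\log L$ of them arrive during short intervals that hardly affect the estimate.

Fix $L>0$ and $\eta\in(0,1)$, and set

$$\Lambda=L+8n,\qquad a=\frac{100\,nN\log\Lambda}{\eta},\qquad r=\log\Lambda+9\log a.$$

Note that $a\ge200$. The increments $\Delta_t=\min(L_{t+1},L)-\min(L_t,L)$ are $\mathcal F_t$-measurable, and their sum is at most $L$.

A *node* is a pair $(t,i)$ with $t<T$ and $i\le N$. The *path* consists of the nodes $(t,\xi_t)$. A *box* is an event of the form $\{\xi_t\in B_t\text{ for all }t\}$. Null sets are ignored throughout. The next definition records the cost of conditioning on an event.

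**Definition 1 (Certificate).** A certificate for an event $E$ consists of finitely many random intervals $J$, called *windows*, with $\{t\in J\}\in\mathcal F_t$, and an adapted process $R_t$ with $R_0=0$. We require

$$\mathbb E\big[Ze^{R_t-R_{t+1}}\mid\mathcal F_t,E\big]\le1\tag{5}$$

for every $t$ and every $\mathcal F_{t+1}$-measurable $Z\ge0$ such that $\mathbb E[Z\mid\mathcal F_t]\le1$ and $Z=1$ whenever $t$ lies in a window. An outcome in $E$ is *$c$-regular* if $R_T\le c$ and $\sum_{t\in J}\Delta_t\le a^{-3}$ for each window $J$.

The whole probability space has a certificate with $R=0$ and no windows. We need four lemmas, which are proved in the appendix.

**Lemma 1 (Decrease of the cost).** For any certificate for $E$ and any $c\in[0,nNr]$,

$$\mathbb P\big[R_T\le c,\ \ R_t-R_{t'}>4\log a\text{ for some }t\le t'\ \big|\ E\big]\le\eta.$$

The next lemma is the central step. It is the only one that uses the Markov property.

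**Lemma 2 (Locating a node).** Let $E$ be a box with a certificate, and let $c\in[0,(n-1)Nr]$. Let $A'\subseteq A$ and $A''$ be sets of nodes. Let $E'$ be the part of $E$ on which the path avoids $A''$, visits $A$, and makes its first visit to $A$ at a node of $A'$. Suppose that $\mathbb P[E'\mid E]\ge\eta/\Lambda$.

Then $E'$ can be partitioned into boxes on each of which this first node is constant. These boxes have certificates with $N-1$ additional windows. Outside an event of probability at most $3N\eta\,\mathbb P[E']$, every outcome in $E'$ that is $c$-regular for $E$ is $(c+Nr)$-regular for its new box.

**Lemma 3 (Short intervals).** With probability at least $1-\eta$, we have $\|s_{t'}-s_t\|_{H_{t'}^{-1}}\le4/a$ for all $t\le t'$ with $L_{t'}\le L$ and $L_{t'}-L_t\le a^{-3}$.

We select the nodes that describe $H_t$ by randomized pivoting. The *rows* of the node $(t,i)$ are the rows of $F_t(i)$, together with $e_1,\dots,e_n$ if $t=0$. For $t\ge1$, the matrix $H_t$ is thus the sum of $\varphi\varphi^\top$ over all rows on the path before time $t$.

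For each row $\varphi$ of each node and each $j<n$, draw a standard exponential variable $X_{j,\varphi}$, independently of everything else. At time $t\ge1$, select nodes $v_j$ and vectors $p_j$ for $j=1,\dots,n-1$ as follows.

1. Let $U_j$ be the span of $p_1,\dots,p_{j-1}$. The *$j$-score* of a row is $\operatorname{dist}(\varphi,U_j)^2/X_{j,\varphi}$.
2. The *$j$-level* of a node is the logarithm of its largest $j$-score, rounded down.
3. Let $v_j$ be the earliest node of maximal $j$-level on the path before time $t$, and let $d_j$ be that level.
4. Put $p_j=\varphi/\sqrt{X_{j,\varphi}}$, where $\varphi$ is the row of $v_j$ with the largest $j$-score.

We call $(v_1,\dots,v_j)$ the *$j$-signature* at time $t$. Given $X$, it determines $p_1,\dots,p_j$ and $d_1,\dots,d_j$. It is *admissible* if these levels lie in

$$\mathcal J=\mathbb Z\cap\big[\lfloor-\log(4n)\rfloor,\ L+\log(4n^2)\big].$$

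This set has at most $\Lambda$ elements. For an $(n-1)$-signature, let $u$ be a unit vector orthogonal to $p_1,\dots,p_{n-1}$, and define

$$S_d=\sum_{j<n}p_jp_j^\top+e^duu^\top,\qquad d\in\mathcal J.$$

**Lemma 4 (Signatures).** Fix a path, so that only $X$ is random.

(a) Let $t\ge1$ and $L_t\le L$. With probability at least $1/2$, the $(n-1)$-signature at time $t$ is admissible and some $d\in\mathcal J$ satisfies

$$S_d\preceq4n^3H_t,\qquad |S_d|\ge(4n)^{-n}|H_t|.\tag{6}$$

(b) For each $j<n$, the expected number of distinct admissible $j$-signatures over all times is at most $n^2\Lambda$.

*Proof of Theorem 1.* Let $\mathcal T=\{T\}$ and $\nu=1$ for part (a). Let $\mathcal T=\{1,\dots,T\}$ and $\nu=n^2\Lambda$ for part (b).

First fix $X$. For a $j$-signature $\mathbf v$, let $B(\mathbf v)$ be the event that it occurs at some time in $\mathcal T$. Let $\nu_j$ be the sum of $\mathbb P[B(\mathbf v)]$ over admissible $j$-signatures. Then $\mathbb E_X\nu_j\le\nu$, by disjointness in case (a) and by Lemma 4(b) in case (b).

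*Step 1: Extending a signature.* Fix an admissible $j$-signature $\mathbf v$ with $j\le n-2$, and fix $d\in\mathcal J$. In case (a), put $b=T-1$. In case (b), let $b$ be the latest time in $\mathbf v$, with $b=-1$ if $j=0$. Removing unselected nodes does not change a selection. Hence, for $j\ge1$, $B(\mathbf v)$ is the event that $\mathbf v$ is the signature at time $b+1$. Define three sets of nodes:

- $A''$ contains the nodes up to time $b$ whose $(j+1)$-level exceeds $d$.
- $A$ contains the nodes whose $(j+1)$-level is at least $d$, or whose $i$-level exceeds $d_i$ for some $i\le j$.
- $A'$ contains the nodes whose $(j+1)$-level equals $d$ and whose $i$-level is at most $d_i$ for all $i\le j$.

Let $v$ have $(j+1)$-level $d$. By the selection rule, $B(\mathbf v,v)$ occurs exactly when $B(\mathbf v)$ occurs, the path avoids $A''$, its first node in $A$ is $v$, and $v\in A'$.

*Step 2: Conditioning.* Start from the whole space, attached to the empty signature. Given a box $E\subseteq B(\mathbf v)$ attached to $\mathbf v$, form the event $E'$ of Lemma 2 for each $d\in\mathcal J$. If $\mathbb P[E'\mid E]<\eta/\Lambda$, declare $E'$ exceptional. Otherwise apply Lemma 2 with $c=jNr$, and attach each new box to the corresponding extension of $\mathbf v$.

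Boxes attached to the same signature are disjoint. The passage from $j$ to $j+1$ therefore creates exceptional events of total probability at most $\eta\nu_j+3N\eta\nu_{j+1}$.

After $n-1$ passages, the following holds for every admissible $(n-1)$-signature $\mathbf v$. Each nonexceptional outcome in $B(\mathbf v)$ lies in a box attached to $\mathbf v$ and is $(n-1)Nr$-regular for it. Each of these boxes has at most $nN$ windows.

*Step 3: The noise outside the windows.* Fix such a box $E$ and some $d\in\mathcal J$. The matrix $\bar P=S_d/(4n^3a)$ is now deterministic. Define $s_t^\circ$, $V_t^\circ$ and $q_t^\circ$ like $s_t$, $V_t$ and (3), but omit the times that lie in windows.

Applying (5) with $Z=q^\circ_{t+1}/q^\circ_t$ shows that $q_t^\circ e^{-R_t}$ is a supermartingale given $E$. We apply Ville's inequality with failure probability $\eta/\Lambda$ for each $d$, and then Lemma 1. Outside a further event of probability at most $2\eta\,\mathbb P[E]$, the regular outcomes satisfy, for all $t$ and $d$,

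$$\|s_t^\circ\|^2_{(\bar P+V_t^\circ)^{-1}}\le\log|I+\bar P^{-1}V_t^\circ|+2(n-1)Nr+8\log a+2\log\frac\Lambda\eta.\tag{7}$$

We also declare the failure of Lemma 3 exceptional. Averaged over $X$, the total exceptional probability is at most $\eta\nu\big((n-1)(3N+1)+3\big)\le4nN\eta\nu$.

*Step 4: Combining the estimates.* Consider a nonexceptional outcome and a time $t\in\mathcal T$ with $L_t\le L$ at which the conclusion of Lemma 4(a) holds. By (6),

$$\bar P+V_t^\circ\preceq(1+1/a)H_t,\qquad \log|I+\bar P^{-1}V_t^\circ|\le n\log(32n^4a)\le6n\log a.$$

With $\bar c=(n-1)N+1$, inequality (7) gives

$$\|s_t^\circ\|^2_{H_t^{-1}}\le(1+1/a)\big(2\bar c\log\Lambda+24nN\log a\big).$$

The omitted times before $t$ form at most $nN$ disjoint intervals, each contained in one window. Lemma 3 therefore gives $\|s_t-s_t^\circ\|_{H_t^{-1}}\le\omega$, where $\omega=4nN/a\le1/(25\log\Lambda)$. Since $(x+\omega)^2\le(1+\omega)x^2+1$, we obtain

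$$Q_t\le2\bar c\log\Lambda+26nN\log a.\tag{8}$$

Suppose now that (8) fails at some $t\in\mathcal T$ with $L_t\le L$. The first such time does not depend on $X$. By Lemma 4(a), the outcome is then exceptional with probability at least $1/2$ over $X$. Hence such a failure has probability at most $8nN\eta\nu$.

Finally, apply this result for each $k\ge1$ with $\Lambda=8n2^k$ and $\eta=\delta/(16k^2nN\nu)$. The failure probabilities sum to less than $\delta$. The smallest such $\Lambda$ with $\Lambda\ge\Lambda_t$ is at most $2\Lambda_t$, and $k\le\log_2\Lambda$. Substitution into (8) proves both parts. ∎

### B. Consequences for confidence sets

Let $\beta^2(n,N,L,\delta)$ be the infimum of all $x\ge0$ such that $\mathbb P[L_T\le L,\ Q_T>x]\le\delta$ for every horizon and every model satisfying Assumptions 1 and 2. By (2), this is the optimal squared radius of the least-squares ellipsoid when $c_\theta=0$ and $c_w=1$.

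**Corollary 1 (The optimal radius).** Fix $n\ge2$ and $\delta\in(0,1)$, and let $L\to\infty$.

(a) For fixed $N\ge2$,

$$(n-1)(N-1)\le\liminf\frac{\beta^2}{2\log L}\le\limsup\frac{\beta^2}{2\log L}\le(n-1)N+1.$$

(b) For $N=\lceil L^\alpha\rceil$ with fixed $\alpha\in(0,1)$, the quantity $\beta^2$ is of order $L^\alpha\log L$.

(c) If $N/L\to\infty$, then $\beta^2/L\to1$.

*Proof.* The lower bounds follow from Theorem 2, applied with a failure probability below $1-\delta$. The upper bounds follow from Theorem 1 in (a) and (b), and from (4) in (c). ∎

**Corollary 2 (Almost sure rate).** Let Assumptions 1 and 2 hold for all $t\ge0$ with a fixed $N$. Then, almost surely,

$$\|\hat\theta_t-\theta^\star\|^2=O\!\left(\frac{\log\Lambda_t}{\lambda_{\min}(P+V_t)}\right).$$

In particular, $\hat\theta_t\to\theta^\star$ almost surely on the event that $\lambda_{\min}(V_t)\to\infty$ and $\log\log\lambda_{\max}(V_t)=o(\lambda_{\min}(V_t))$.

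*Proof.* Let $T\to\infty$ in Theorem 1(b), use (2), and note that $\delta$ is arbitrary. ∎

## IV. Discussion

### A. Asymptotic behavior of the bounds

For bounded regressors, $L_t=O(\log t)$. Theorem 1(b) then replaces the factor $\log t$ in (4) by $\log\log t$, for any fixed number of states. Uniformity in time therefore does not by itself require the log-determinant. With enough memory, Theorem 2(b) shows that this term is needed even at a single time.

Measured in bits, the transition is abrupt. Fix $n\ge2$ and $\alpha\in(0,1)$. With $\alpha\log_2L$ bits, the squared radius in [1] can be reduced to order $L^\alpha\log L$. With $\log_2L$ bits plus any diverging number, not even its leading constant can be reduced.

### B. Relation to existing results

Whitehouse, Wu and Ramdas [9] prove a uniform-in-time bound of order $\log\log\lambda_{\max}+n\log(\lambda_{\max}/\lambda_{\min})$. This already gives an iterated logarithm for well-conditioned data. Theorem 1 has no condition-number term. Chen, Qian, Rakhlin and Zhivotovskiy [8] avoid the log-determinant when the conditional laws of the regressors have bounded densities with respect to one fixed measure. Assumption 2 gives no horizon-independent bound on such densities.

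Lai and Wei [5] prove consistency under the condition $\log\lambda_{\max}=o(\lambda_{\min})$, which is essentially sharp for unrestricted feedback. Corollary 2 weakens this requirement by one logarithm under finite memory. Lattimore [6] shows that the continuous-time version of (4) cannot be improved in general, and [7], [8] give related lower bounds in discrete time. Theorem 2 adds the amount of memory that suffices, and Theorem 1 shows that nearly this amount is necessary.

Several ingredients of our proofs are borrowed. Regressors that accumulate along a noise-dependent direction underlie [5], [6]. The change of measure behind Definition 1 and the use of last-visit times are standard in the enlargement of filtrations [14]. The pivoting is a version of adaptive sampling [15], implemented by exponential rescaling [16]. The depth-first layout in Section V is a standard way to traverse a tree with small width. The power of time-varying finite memory was shown for hypothesis testing by Cover [12]. Powers of a logarithm with exponent linear in the number of states also occur in the coin problem for branching programs [13].

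### C. Application to system identification

Assumption 2 covers static maps that are linear in the parameters and driven by a finite-state controller. The first example of [1] is of this type once its integrator is rounded to finitely many values. Finite impulse response models with a finite input alphabet are also covered, by including the past inputs in $\xi_t$.

The results have three main limitations. First, we have not optimized $C$, and the term $\log(1/\delta)$ is multiplied by $nN$, so (4) remains smaller for moderate $L$. Second, the two constants in Corollary 1(a) do not coincide. Third, Theorem 2 concerns the least-squares estimate with growing regressors. We make no matching claim for other estimators, or for uniformly bounded regressors with a fixed $P$.

## V. Worst-case examples

We now prove Theorem 2. Here $y_{t+1}=w_t$ and $H_T=I+V_T$. Both examples use the clock to store the history of an adaptive experiment.

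**Lemma 5 (Storing a history in the clock).** Let $f:\mathbb R\to\mathbb R$ take $b$ nonzero values. Consider an experiment in which each regressor is a function of the earlier outcomes $f(y)$. Suppose that it ends after $D$ steps or after $k$ nonzero outcomes, whichever comes first. Then a controller (1) with $b(k-1)+2$ states performs this experiment within a fixed horizon, interleaved with steps at which $M_t=0$.

*Proof.* The unfinished histories form a finite tree. Give each history one time slot, in depth-first order, visiting the child with outcome zero last. Label a history by its number of nonzero outcomes and its last nonzero outcome, if any. The controller states are these $b(k-1)+1$ labels and one terminal state. The initial state is the label of the root.

At the slot of a history, the controller compares its state with the label of that history. If they differ, it applies $M_t=0$ and keeps its state. If they agree, it applies the prescribed regressor and observes the outcome. It then moves to the label of the resulting child, or to the terminal state if the experiment has ended.

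Consider a history with $i$ nonzero outcomes and its resulting child. The slots between them belong to subtrees of other children, whose last outcomes are nonzero. Their labels either have a count above $i+1$, or have count $i+1$ and record the outcome of that other child. None equals the label of the resulting child. The controller is therefore next active exactly at that child. ∎

We run $n-1$ experiments one after another, resetting the state between them. Fix $g>1$. At step $\ell\le D$ of experiment $j$, apply

$$M=g^\ell(e_j-x_{j,\ell}e_n)^\top,\qquad x_{j,\ell}=\sum_{i<\ell}g^{-i}z_{j,i},\qquad z_{j,i}=f(w_{j,i}).$$

Here $w_{j,i}$ is the noise at step $i$. We set $z_{j,i}=0$ for $i=0$ and for steps that are not performed. The active times are predictable, so we may regard the $w_{j,i}$ as independent standard Gaussians.

Define

$$\lambda=e_n+\sum_{j<n}x_{j,D+1}e_j,\qquad \psi_{j,\ell}=\sum_{i=\ell}^Dg^{\ell-i}z_{j,i}.$$

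Then $M\lambda=\psi_{j,\ell}$ at each performed step, and $\psi_{j,0}=x_{j,D+1}$. Consequently,

$$\lambda^\top s_T=\sum_{j,i}z_{j,i}\Big(w_{j,i}+\sum_{1\le\ell<i}g^{\ell-i}w_{j,\ell}\Big),\tag{9}$$

$$\lambda^\top H_T\lambda=1+\sum_j\sum_{\ell=0}^D\psi_{j,\ell}^2\le1+(1-1/g)^{-2}\sum_{j,i}z_{j,i}^2,\tag{10}$$

where the last step is Young's convolution inequality. By Cauchy–Schwarz,

$$Q_T\ge(\lambda^\top s_T)^2/\lambda^\top H_T\lambda.\tag{11}$$

The basis $e_1,\dots,e_{n-1},\lambda$ has determinant one. Hadamard's inequality in this basis gives

$$L_T\le\log(\lambda^\top H_T\lambda)+(n-1)\big(2D\log g-\log(1-g^{-2})\big).\tag{12}$$

### A. Example 1: A relay with $N$ states

*Proof of Theorem 2(a).* Put $\rho=L/(nN)$. All limits in this proof are as $\rho\to\infty$, uniformly in $n$ and $N$. Choose

$$g=\log\rho,\qquad D=\Big\lfloor\frac{L}{4n\log g}\Big\rfloor,\qquad k=N-1,$$

$$h=\sqrt{(2-\varepsilon)\log\rho},\qquad f(w)=h\,\mathbf 1\{w>h\}.$$

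Lemma 5 uses $N$ states. There are at most $K=(n-1)(N-1)$ nonzero outcomes, and $h^2K\le2L$. For large $\rho$, inequalities (10) and (12) give $L_T\le\log(1+8L)+L/2+n\le L$.

The probability $p=\mathbb P[w>h]$ equals $\rho^{-1+\varepsilon/2-o(1)}$, so $Dp/k\to\infty$. By Chebyshev's inequality, each experiment has $k$ nonzero outcomes with probability $1-o(1)$. By Markov's inequality, the total number of nonzero outcomes is $(1-o(1))K$ with probability $1-o(1)$.

Each nonzero outcome contributes at least $h^2$ to the terms $z_{j,i}w_{j,i}$ in (9). Given all outcomes, the negative part of each $w_{j,\ell}$ has mean at most one. The negative part of the remaining sum in (9) thus has mean at most $hK/(g-1)=o(h^2K)$.

With probability $1-o(1)$, we therefore have $\lambda^\top s_T\ge(1-o(1))h^2K$. By (10), $\lambda^\top H_T\lambda\le(1+o(1))h^2K$. Now (11) gives $Q_T\ge(1-o(1))(2-\varepsilon)K\log\rho$, which proves the claim. ∎

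### B. Example 2: A quantizer that attains the log-determinant

*Proof of Theorem 2(b).* Partition $\mathbb R$ into finitely many intervals, and let $f(w)$ be the conditional mean of $w$ on its interval. Then $\mathbb Ef(w)=0$ and $\mathbb E[wf(w)]=\mathbb E[f(w)^2]=:\sigma_f^2$. Choose the partition fine enough, and $g$ close enough to one, that

$$\sigma_f^2\,\frac{1-g^{-2}}{2\log g}>1-\frac\varepsilon2.$$

Set

$$k=D=\Big\lfloor\frac{(1-\varepsilon/4)L}{2(n-1)\log g}\Big\rfloor,\qquad K=(n-1)D.$$

Limits are now taken as $L/n\to\infty$, and implied constants depend only on $\varepsilon$. Lemma 5 uses $O(L/n)$ states. By (10) and (12), $L_T\le(1-\varepsilon/4)L+O(n+\log L)\le L$.

All steps are performed. The mean of (9) is $K\sigma_f^2$, and the mean of $\lambda^\top H_T\lambda$ is at most $1+K\sigma_f^2/(1-g^{-2})$. Both quantities have variance $O(K)$. Indeed, their diagonal terms are independent. Their off-diagonal terms, grouped by the later index, are martingale differences of bounded variance, because the coefficients decay geometrically.

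By Chebyshev's inequality and (11), with probability $1-o(1)$,

$$Q_T\ge(1-o(1))K\sigma_f^2(1-g^{-2})\ge(1-\varepsilon)L.\qquad∎$$

## VI. Conclusion

For regressors generated by a fixed number of controller states, the log-determinant in the squared least-squares radius can be replaced by a multiple of its logarithm, even uniformly in time. For $n\ge2$ this multiple grows linearly with the number of states, and the improvement disappears at about $\log_2L$ bits of memory. The exact constant in Corollary 1(a) and the optimal dependence on $\delta$ remain open.

## Appendix

*Proof of Lemma 1.* Taking $Z=1$ in (5) shows that $e^{-R_t}$ is a supermartingale given $E$. Put $x=3\log a$ and $k^*=\lceil c+x\rceil$, so that $k^*+1\le a^2$.

For $k=0,\dots,k^*$, consider the event that $R$ reaches $[k,\infty)$ and later falls to $k-x$ or below. By Ville's inequality, applied from the first entrance time, its probability is at most $e^{-x}$. The union of these events has probability at most $1/a\le\eta$.

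Suppose that none of them occurs and that $R_T\le c$. Then $R$ stays below $k^*$. For $t\le t'$, take $k=\lfloor\max_{i\le t}R_i\rfloor$. We obtain $R_{t'}>k-x>R_t-1-x\ge R_t-4\log a$. ∎

*Proof of Lemma 2.* We begin with two observations.

First, let $\zeta$ be a finite-valued Markov process with transition probabilities $K_t$, and condition on $\{\zeta_t\in B_t\text{ for all }t\}$. Let $g_t(i)$ be the probability of meeting the constraints after time $t$ from state $i$. The conditioned transition probabilities, given $\mathcal F_t$, are $K_t(i,i')\mathbf 1\{i'\in B_{t+1}\}g_{t+1}(i')/g_t(i)$. Hence $\zeta$ remains Markov.

Second, a certificate for an event $G$ yields one for any subevent $G'\in\mathcal F_T$ of positive probability. Put $\pi_t=\mathbb P[G'\mid\mathcal F_t,G]$, add a window $J=[t_1,\tau)$, and define

$$R'_{t+1}-R'_t=\mathbf 1\{t\notin J\}\Big(R_{t+1}-R_t+\log\frac{\pi_{t+1}}{\pi_t}\Big).$$

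For every $\mathcal F_{t+1}$-measurable $Y\ge0$, Bayes' rule gives

$$\mathbb E[Y\pi_t/\pi_{t+1}\mid\mathcal F_t,G']\le\mathbb E[Y\mid\mathcal F_t,G].$$

This proves (5) for $t\notin J$, and for $t\in J$ it is trivial. Since $\pi_T=1$ on $G'$,

$$R'_T=R_T+(R_{t_1}-R_\tau)+\log\frac{\pi_{t_1}}{\pi_0}+\log\frac1{\pi_\tau}.\tag{A.1}$$

Apply the second observation to $E'\subseteq E$ without adding a window. This increases $R_T$ by at most $\log(\Lambda/\eta)\le r$.

Let $\kappa$ be the time of the first visit to $A$. Put $\zeta_t=\xi_t$ for $t\le\kappa$, and $\zeta_t=\dagger$ afterwards. Given $E$ and the avoidance of $A''$, the process $\xi$ is Markov, and hence so is $\zeta$. The remaining conditions in $E'$ are that $(t,\zeta_t)\notin A\setminus A'$ for all $t$ and that $\zeta_T=\dagger$. Thus $\zeta$ is Markov given $E'$.

Say that an event $G\subseteq E'$ has *width $k$* if the following hold under $\mathbb Q=\mathbb P[\,\cdot\mid G]$:

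- The process $\zeta$ is Markov.
- At some time $t_0$, the value $\zeta_{t_0}$ is constant and differs from $\dagger$.
- At each later time, $\zeta_t$ takes at most $k$ values other than $\dagger$.

The event $E'$ has width $N$, with $t_0=0$. We reduce the width by one at the price of one window.

For $t\ge t_0$, let $i_t\in\{1,\dots,N\}$ maximize $\mathbb Q[\zeta_t=i]$. Let $\sigma$ be the last time $t\ge t_0$ with $\zeta_t=i_t$, and partition $G$ according to $\sigma$. The part $G'=G\cap\{\sigma=t_1\}$ is defined by $\zeta_{t_1}=i_{t_1}$ and $\zeta_t\ne i_t$ for all $t>t_1$. It therefore has width $k-1$, with $t_1$ in place of $t_0$.

Put $h_t=\mathbb Q[\sigma\le t\mid\mathcal F_t]$ and $\alpha=a^{-4}/\Lambda$. For $G'$, use the window $J=[t_1,\tau)$, where $\tau$ is the first time $t\ge t_1$ with $h_t\ge\alpha$. This time exists because $h_T=1$. On $G'$ we have $\pi_t=h_t$ for $t\ge t_1$. The last term of (A.1) is therefore at most $\log\Lambda+4\log a$.

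Each of the next three estimates fails with $\mathbb Q$-probability at most $\eta$, in total over all parts of $G$.

1. If $t\in J$, then $\sigma\le t$ and $h_t<\alpha$. Since $\Delta_t$ is $\mathcal F_t$-measurable,
$$\mathbb E_{\mathbb Q}\sum_{t\in J}\Delta_t\le\sum_t\mathbb E_{\mathbb Q}\big[\Delta_th_t\mathbf 1\{h_t<\alpha\}\big]\le\alpha L\le a^{-4}.$$
By Markov's inequality, $\sum_{t\in J}\Delta_t\le a^{-3}$ except with probability $1/a\le\eta$.

2. By the Markov property, $h_{t_1}$ is constant on $\{\zeta_{t_1}=i_{t_1}\}$. Hence, on $G'$,
$$\frac{\pi_{t_1}}{\pi_0}=\frac1{\mathbb Q[\zeta_{t_1}=i_{t_1}]}\le\frac N{\mathbb Q[\kappa\ge t_1]}.$$
Let $t^*$ be the first time with $\mathbb Q[\kappa\ge t^*]<\eta$. Since $\sigma\le\kappa$, we have $\sigma<t^*$ except with probability $\eta$. In that case the ratio is at most $N/\eta\le a$.

3. By Lemma 1, the outcomes that are regular for $G$ satisfy $R_{t_1}-R_\tau\le4\log a$, except with probability $\eta$. The lemma applies because the regularity threshold never exceeds $c+Nr\le nNr$.

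By (A.1), one reduction thus increases $R_T$ by at most $\log\Lambda+9\log a=r$ on the remaining regular outcomes. Together with the initial conditioning, $N-1$ reductions increase it by at most $Nr$. The exceptional probability is at most $3(N-1)\eta\,\mathbb P[E']$.

Each resulting event has width one. Moreover, $\zeta_{t+1}=\dagger$ exactly when $\zeta_t=\dagger$ or $(t,\zeta_t)\in A$. Hence $\zeta$ is deterministic from time $t_0$ on, and the first node in $A$ is constant. Fixing $\kappa$ defines a box, on which constraints on $\zeta_t$ become constraints on $\xi_t$. Each resulting event is therefore a box. ∎

*Proof of Lemma 3.* Put $\gamma=a^{-3}$. For $k=0,\dots,\lfloor L/\gamma\rfloor$, let $\tau_k$ be the first time with $L_t\ge k\gamma$. There are at most $\Lambda a^3$ such stopping times. For each $\tau=\tau_k$, apply (3) conditionally on $\mathcal F_\tau$ to the subsequent data, with $\bar P=\gamma H_\tau$ and failure probability $1/(\Lambda a^4)$. The total failure probability is at most $\eta$.

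Let $t\ge\tau$ satisfy $L_t\le L_\tau+2\gamma$. Then

$$\operatorname{Tr}\big(H_\tau^{-1}(H_t-H_\tau)\big)\le e^{2\gamma}-1\le3\gamma.$$

It follows that $\bar P+H_t-H_\tau\preceq4\gamma H_\tau$ and that $\log|I+\bar P^{-1}(H_t-H_\tau)|\le3$. Outside the failure events,

$$\|s_t-s_\tau\|^2_{H_\tau^{-1}}\le4\gamma(3+2\log\Lambda+8\log a)\le4/a^2.$$

For $t\le t'$ as in the lemma, take $k=\lfloor L_t/\gamma\rfloor$. The last bound applies to both $t$ and $t'$. The triangle inequality and $H_{t'}\succeq H_{\tau_k}$ complete the proof. ∎

*Proof of Lemma 4.* (a) Write $H=H_t$ and $D_j=\sum_\varphi\operatorname{dist}(\varphi,U_j)^2$, where the sum runs over the rows on the path before time $t$. Since $H\succeq I$, we have $D_j\ge1$.

Given the variables $X_{i,\varphi}$ with $i<j$, the largest $j$-score is distributed as $D_j$ divided by a standard exponential variable. Therefore,

$$\operatorname{dist}(p_j,U_j)^2\ge e^{d_j}>D_j/(4n)\qquad\text{for all }j<n,\tag{A.2}$$

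unless one of these exponential variables exceeds $4n/e$. This has probability at most $(n-1)e^{-4n/e}\le1/4$.

Next, $\sum_\varphi\varphi^\top H^{-1}\varphi=n$ and $\mathbb P[X_{j,\varphi}<x]\le x$. By a union bound, except with probability $1/4$,

$$\varphi\varphi^\top/X_{j,\varphi}\preceq4n^2H\qquad\text{for all }j<n\text{ and all these rows}.\tag{A.3}$$

Assume (A.2) and (A.3). Since $H\preceq e^LI$, the signature is admissible. Put $g=1/(u^\top H^{-1}u)\in[1,e^L]$ and $d=\lfloor\log g\rfloor$. Then $e^duu^\top\preceq H$, so $S_d\preceq4n^3H$.

By Cramer's rule, $|H|/g$ is the determinant of the compression of $H$ to $u^\perp$. Hadamard's inequality in the Gram–Schmidt basis of $p_1,\dots,p_{n-1}$ bounds this determinant by $\prod_{j<n}D_j$. Hence

$$|S_d|=e^d\prod_{j<n}\operatorname{dist}(p_j,U_j)^2\ge\frac{|H|}{e(4n)^{n-1}}\ge(4n)^{-n}|H|.$$

(b) The case $j=0$ is trivial. Otherwise, a new $j$-signature can appear at time $t+1$ only if the node at time $t$ is selected as $v_i$ for some $i\le j$. Successive selections as $v_1$ have strictly increasing levels. They account for at most $\Lambda$ admissible signatures, including the initial one.

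Now let $i\ge2$ and $t\ge1$. Condition on the variables $X_{i',\varphi}$ with $i'<i$, and let $\Pi$ be the projection onto $U_i^\perp$. To be selected, the new node must contain the largest $i$-score. This has conditional probability

$$\frac{\operatorname{Tr}(\Pi(H_{t+1}-H_t))}{\operatorname{Tr}(\Pi H_{t+1})}\le\lambda_{\max}\big(I-H_{t+1}^{-1}H_t\big)\le L_{t+1}-L_t.$$

Admissibility also requires $d_1\le\bar d:=\max\mathcal J$. This event depends only on the variables $X_{1,\varphi}$, and its probability is

$$\exp\big(-e^{-\bar d-1}\operatorname{Tr}H_{t+1}\big)\le\exp\big(-e^{L_{t+1}/n-\bar d-1}\big).$$

Summing over $t$, each $i\ge2$ contributes at most

$$\int_0^\infty\exp\big(-e^{x/n-\bar d-1}\big)\,dx\le n(\bar d+2)\le n\Lambda.$$

The total is at most $n^2\Lambda$. ∎
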